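# A semilocal convergence result for Newton's method under conditions on products of derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezquerro, González and Hernández-Verón proved that Newton's method converges if a scalar function $f$, built from bounds for the derivatives up to order $k$, satisfies $f(\tau)\le 0$ for a radius $\tau$ that fits in the domain. We relax this to $f(\tau)\le\Delta(\tau)$, where $\Delta\ge0$ is computed explicitly from bounds for products of the normalized derivatives. One may bound the products of one fixed length, or those of all lengths by a log-concave sequence. If that sequence decays faster than geometrically, the inequality must be strict. The trivial bounds give $\Delta=0$. When the bound for the $k$-th derivative is constant, the criterion cannot be improved and the error estimates are attained. We apply the result to a conservative problem.

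*Keywords:* Newton's method; semilocal convergence; Newton–Kantorovich theorem; majorizing sequence; products of operators; conservative problem.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $\Omega\subseteq X$ an open convex set and $F:\Omega\to Y$ a continuously differentiable operator. We look for conditions on $F$ and $x_0\in\Omega$ under which Newton's method,

$$x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\qquad n\ge0,\tag{1}$$

converges to a solution of $F(x)=0$. Write $\Gamma_0=[F'(x_0)]^{-1}$. The Newton–Kantorovich theorem [8], in affine invariant form, gives convergence if $\Omega$ is large enough and

$$\|\Gamma_0F(x_0)\|\le\eta,\qquad\|\Gamma_0F''(x)\|\le\ell\ \text{ in }\Omega,\qquad h=\ell\eta\le\tfrac12 .$$

Gutiérrez [6] used the value of $F''$ at $x_0$. Ezquerro, González and Hernández-Verón [3] used the derivatives of order less than $k$ at $x_0$, together with a variable bound for $F^{(k)}$. Centered versions of their result appear in [2,4]. General scalar majorants for $F'$ are studied by Zabrejko and Nguen [15], Wang [13], and Ferreira and Svaiter [5].

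These results estimate a composition of derivatives by the product of their norms. For a linear equation $x=y+Qx$, this amounts to requiring $\|Q\|<1$ when $\|Q^N\|<1$ is enough. Weissinger's theorem [14] removes the corresponding loss from the contraction principle. Our aim is to find how much Newton's method gains from such information.

We keep the bounds of [3] and replace its criterion $f(\tau)\le0$ by $f(\tau)\le\Delta(\tau)$, with an explicit $\Delta\ge0$ and with strict inequality in one case (Theorem 6). This contains the main theorem of [3] and the convergence criterion of [5]. If the bound for the $k$-th derivative is constant and $f>\Delta$ everywhere, the equation may have no solution (Theorem 8). We do not claim optimality for a variable bound.

For example, suppose in the classic setting that the composition of two second derivatives $\Gamma_0F''$ has norm at most $\theta\ell^2$. This always holds with $\theta=1$. The sharp condition is then

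$$h\le H(\theta)=\max_{u>0}\Big(u-\frac{\theta u^3}{2}-\frac{\theta u^4}{8}\Big).\tag{2}$$

Here $H(1)=\frac12$, $H(\frac12)=\frac{11}{16}$ and $H(\theta)\to\infty$ as $\theta\to0$. Criteria with center-Lipschitz constants, such as [1], use different information, and we do not claim to contain them. However, Remark 11 gives equations covered by (2) whose Lipschitz and center-Lipschitz constants violate Kantorovich's bound in every norm.

Majorants with values in ordered spaces go back to Kantorovich [7]; see also Vandergraft [12] and Meyer [9]. We use that idea with a particular ordered algebra, suggested by the expansion of Newton's iterates in rooted trees (see [10]). When the bound for $F^{(k)}$ varies, our majorant depends on the whole path of the iteration, and we control it by a rearrangement inequality.

Section 2 recalls the theorem of [3] and states the new conditions. Section 3 proves convergence, optimality and the quadratic rate. Section 4 treats the classic setting, and Section 5 a conservative problem. We write $\overline{B(x,\varrho)}$ for the closed ball with center $x$ and radius $\varrho$.

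## 2. Preliminary information

A scalar sequence $\{t_n\}$ *majorizes* $\{x_n\}$ if $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$ for all $n$. If also $t_n\to t^*<\infty$, then $\{x_n\}$ has a limit $x^*$ and $\|x^*-x_n\|\le t^*-t_n$. The result to be improved is the following, where the scalar starting point has been translated to $0$.

**Theorem 1** ([3, Theorem 9]). *Let $k\ge3$, $F\in\mathcal C^k(\Omega)$ and $\hat f\in\mathcal C^k([0,t'])$, with $\hat f(0)>0$ and $\beta=-1/\hat f'(0)>0$. Suppose that*

- *$\|\Gamma_0\|\le\beta$, $\|\Gamma_0F(x_0)\|\le\beta\hat f(0)$ and $\|F^{(i)}(x_0)\|\le\hat f^{(i)}(0)$ for $2\le i<k$;*
- *$\|F^{(k)}(x)\|\le\hat f^{(k)}(t)$ for $x\in\Omega$ and $\|x-x_0\|\le t\le t'$;*
- *$\hat f'(\alpha)=0$ and $\hat f(\alpha)\le0$ for some $\alpha\in(0,t')$, and $\overline{B(x_0,\hat t^*)}\subseteq\Omega$, where $\hat t^*$ is the smallest zero of $\hat f$.*

*Then (1) converges to a zero $x^*$ of $F$, and $\|x^*-x_n\|\le\hat t^*-\hat t_n$, where $\{\hat t_n\}$ is Newton's sequence for $\hat f$ starting at $0$.*

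From now on we suppose that $\Gamma_0$ exists, fix $\tau>0$ with $\overline{B(x_0,\tau)}\subseteq\Omega$, and put

$$T(z)=z-\Gamma_0F(x_0+z).$$

Then $T'(0)=0$, and with $z_n=x_n-x_0$ method (1) becomes

$$(I-T'(z_n))(z_{n+1}-z_n)=T(z_n)-z_n.\tag{3}$$

To cover operators that are not $k$ times differentiable, we write $T=P+R$, where $P\in\mathcal C^k$ with $k\ge2$, and $R\in\mathcal C^1$ with $R(0)=0$ and $R'(0)=0$. The setting of Theorem 1 is $R=0$. We assume:

**(H₁)** $\|T(0)\|\le\eta$ with $\eta>0$, $\|P^{(i)}(0)\|\le M_i$ for $2\le i<k$, and $\|P^{(k)}(z)\|\le\omega(\|z\|)$ for $\|z\|\le\tau$. Here $\omega:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing.

**(H₂)** $\|R'(z+v)-R'(z)\|\le r'(\|z\|+\|v\|)-r'(\|z\|)$ for $\|z\|+\|v\|\le\tau$. Here $r\in\mathcal C^1([0,\infty))$, $r(0)=r'(0)=0$, and $r'$ is convex and non-decreasing.

Condition (H₂) is the majorant condition of [5].

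The *normalized derivatives* are the symmetric multilinear maps $P^{(i)}(0)/M_i$ for $2\le i<k$, and $P^{(k)}(z)/\omega(\|z\|)$ for $\|z\|\le\tau$, with $0/0=0$. Let $\mathcal Q$ be the set of linear operators

$$v\mapsto A(w_1,\dots,w_{i-1},v),$$

where $A$ is a normalized derivative of any order $i$ and $\|w_l\|\le1$. These operators have norm at most $1$. We use either of the following conditions, for all $Q_1,Q_2,\ldots\in\mathcal Q$:

**(I)** $\|Q_1\cdots Q_j\|\le\gamma_1\cdots\gamma_j$ for every $j\ge1$, where $1=\gamma_1\ge\gamma_2\ge\cdots$ are positive numbers.

**(II)** $\|Q_1\cdots Q_N\|\le\theta$ for one integer $N\ge2$, where $0<\theta\le1$.

Neither condition restricts $F$, since one can always take $\gamma_j\equiv1$ or $\theta=1$.

## 3. Main results

The scalar function of [3], normalized and with $r$ added, is

$$f(t)=\eta-t+r(t)+\sum_{i=2}^{k-1}\frac{M_i}{i!}t^i+\int_0^t\omega(u)\frac{(t-u)^{k-1}}{(k-1)!}\,du .$$

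Its derivative is convex and non-decreasing. We also need the following function, which depends on $\tau$:

$$\psi(s)=\sum_{i=2}^{k-1}\frac{M_i}{i!}s^i+\int_0^s\omega(\tau-u)\frac{u^{k-1}}{(k-1)!}\,du,\qquad0\le s\le\tau .$$

We set $\psi(s)=\psi(\tau)$ for $s>\tau$. Note that $f(\tau)=\eta-\tau+r(\tau)+\psi(\tau)$.

Under (I), define

$$s_0=0,\qquad s_1=\eta+r(\tau),\qquad s_{j+1}=s_j+\gamma_j\big(\psi(s_j)-\psi(s_{j-1})\big),$$

$$\Delta(\tau)=\sum_{j\ge1}(\gamma_j-\gamma_{j+1})\big(\psi(\tau)-\psi(s_j)\big).\tag{4}$$

Under (II), let $p_1(u)=u$ and $p_{j+1}(u)=u+\psi(p_j(u))$. The function $p_N$ is continuous and strictly increasing, so $p_N(\bar u)=\tau$ for exactly one $\bar u\in(0,\tau]$. Define

$$\Delta(\tau)=(1-\theta)\big(\psi(\tau)-\psi(p_{N-1}(\bar u))\big).\tag{5}$$

In both cases $\Delta(\tau)\ge0$. The new criterion is:

**(C)** $f(\tau)\le\Delta(\tau)$, with strict inequality if (I) is used and $\gamma_j\to0$.

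The terms of (4) are non-negative, so any partial sum can be used to verify (C).

### 3.1. Semilocal convergence

We treat both cases together. Under (I), put $N=\infty$. Under (II), put $\gamma_1=\dots=\gamma_{N-1}=1$ and $\gamma_N=\theta$. Let $\gamma_*=\inf_j\gamma_j$.

Let $Z$ be the space $\ell^1$ with basis $\{e_j\}_{0\le j<N}$, ordered coordinatewise. The product

$$e_ie_j=e_{\max(i,j)}$$

makes $Z$ a commutative Banach algebra with unit $e_0$. The functionals

$$\sigma_j(a)=\sum_{i<j}a_i\quad(1\le j\le N),\qquad\sigma=\sigma_N,$$

are multiplicative, and $\sigma(a)=\|a\|$ for $a\ge0$. Define a positive linear operator on $Z$ by $\Lambda e_j=\gamma_{j+1}e_{j+1}$, where $e_N$ means $e_0$ if $N<\infty$.

Let $V_0$ be the closed unit ball of $X$. For finite $j$ with $1\le j\le N$, let

$$V_j=\{(\gamma_1\cdots\gamma_j)^{-1}Q_1\cdots Q_jv:\ Q_l\in\mathcal Q,\ v\in V_0\}.$$

Conditions (I) and (II) give $V_j\subseteq V_0$. For $v\in X$ and $a\ge0$ in $Z$, we write $v\prec a$ if

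$$|\xi(v)|\le\sum_ja_j\sup_{w\in V_j}|\xi(w)|\qquad\text{for all }\xi\in X^*.$$

This relation is preserved by non-negative linear combinations, limits and integrals, and by increasing $a$. We always have $v\prec\|v\|e_0$. By the Hahn–Banach theorem, $v\prec a$ implies $\|v\|\le\sigma(a)$.

**Lemma 2.** *If $A$ is a normalized derivative of order $i$ and $v_l\prec a^{(l)}$ for $1\le l\le i$, then $A(v_1,\dots,v_i)\prec\Lambda(a^{(1)}\cdots a^{(i)})$.*

**Proof.** Applying the definition to one argument after another gives

$$|\xi A(v_1,\dots,v_i)|\le\sum_{j_1,\dots,j_i}a^{(1)}_{j_1}\cdots a^{(i)}_{j_i}\sup_{w_l\in V_{j_l}}|\xi A(w_1,\dots,w_i)|.$$

Fix a term and let $m=\max_lj_l$. One argument lies in $V_m$ and the others lie in $V_0$. By symmetry, $A(w_1,\dots,w_i)=Qw$ with $Q\in\mathcal Q$ and $w\in V_m$, so this vector belongs to $\gamma_{m+1}V_{m+1}$. The result follows because $\Lambda(e_{j_1}\cdots e_{j_i})=\gamma_{m+1}e_{m+1}$, and $V_N\subseteq V_0$ when $N$ is finite. ∎

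A *path of length* $b\le\tau$ is a continuous piecewise affine map $c:[0,b]\to Z$ with $c(0)=0$, $\dot c\ge0$ and $\sigma(\dot c)=1$. Setting $M_0=M_1=0$, we associate with it

$$g_k(t)=\omega(t)e_0,\qquad g_i(t)=M_ie_0+\int_0^tg_{i+1}(u)\dot c(u)\,du\quad(0\le i<k),$$

$$\rho(t)=(\eta+r(t))e_0+\Lambda g_0(t)-c(t),\qquad L(t)a=\Lambda(g_1(t)a)+r'(t)\sigma(a)e_0 .$$

The vector $\rho$ will bound the residual, and the operator $L$ will bound $T'$.

We have $L(0)=0$ and $\sigma(g_1)+r'=f'+1$. Hence, for $a\ge0$ and $u\ge t$, the vector $(L(u)-L(t))a$ is non-negative and

$$\gamma_*\big(f'(u)-f'(t)\big)\sigma(a)\le\sigma\big((L(u)-L(t))a\big)\le\big(f'(u)-f'(t)\big)\sigma(a).\tag{6}$$

Suppose that the path is prolonged by a segment with increment $d\ge0$, up to length $b'=b+\sigma(d)$. Since $\dot\rho=(L-I)\dot c$, we obtain

$$\rho(b')=\rho(b)+L(b)d-d+E,\qquad E=\int_b^{b'}(L(u)-L(b))\dot c(u)\,du\ge0.\tag{7}$$

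**Lemma 3.** *Let $c$ be a path of length $b$. Let $z:[0,b]\to X$ be continuous and piecewise affine, with $z(0)=0$ and $\dot z\prec\dot c$. If $1\le i\le k$ and $v_l\prec a^{(l)}$, then*

$$P^{(i)}(z(t))(v_1,\dots,v_i)\prec\Lambda\big(g_i(t)a^{(1)}\cdots a^{(i)}\big).$$

**Proof.** Since $\|z(t)\|\le t$ and $\omega$ is non-decreasing, the case $i=k$ follows from Lemma 2. We descend on $i$ by means of

$$P^{(i)}(z(t))(v_1,\dots,v_i)=P^{(i)}(0)(v_1,\dots,v_i)+\int_0^tP^{(i+1)}(z(u))(\dot z(u),v_1,\dots,v_i)\,du .$$

Lemma 2 applies to the first term, which vanishes if $i=1$. The case $i+1$ applies to the integrand. The two bounds add up to the stated one by the definition of $g_i$. ∎

The next lemma explains the formulas for $\Delta$.

**Lemma 4.** *There is a function $\delta(\varepsilon)$, independent of the path and tending to $0$ as $\varepsilon\downarrow0$, with the following property. If a path of length $\tau$ satisfies $\rho(\tau)\ge E-\varepsilon e_0$ with $E\ge0$, then*

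$$\gamma_*\sigma(E)\le f(\tau)-\Delta(\tau)+\delta(\varepsilon).$$

**Proof.** Put $S_j=\sigma_j(c(\tau))$, $\chi_j=\sigma_j(g_0(\tau))$ and $\chi_0=0$. We first show that

$$\chi_j\le\psi(S_j),\qquad\chi_N=\psi(\tau).\tag{8}$$

Fix $j$ and let $S(t)=\sigma_j(c(t))$. Since $\sigma_j$ is multiplicative, the derivative of $\sum_{i<k}\sigma_j(g_i(t))(S_j-S(t))^i/i!$ telescopes. Integrating it gives

$$\chi_j=\sum_{i=2}^{k-1}\frac{M_i}{i!}S_j^i+\int_0^\tau\omega(t)\frac{(S_j-S(t))^{k-1}}{(k-1)!}\dot S(t)\,dt .$$

As $0\le\dot S\le1$, the number $u=S_j-S(t)$ is at most $\tau-t$. Thus $\omega(t)\le\omega(\tau-u)$, and substitution gives $\chi_j\le\psi(S_j)$. For $j=N$ we have $S(t)=t$, so equality holds. This proves (8).

*Case (I).* Let $s_j^\varepsilon$ and $\Delta_\varepsilon$ be defined as in (4), with $s_1$ increased by $\varepsilon$. The inequality $\sigma_{j+1}(\rho(\tau))\ge-\varepsilon$ reads

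$$S_{j+1}\le\eta+r(\tau)+\varepsilon+\sum_{l=1}^j\gamma_l(\chi_l-\chi_{l-1}),\qquad j\ge0 .$$

The right side is non-decreasing in each of $\chi_1,\dots,\chi_j$, because $\{\gamma_l\}$ is non-increasing. By (8) and induction, $S_j\le s_j^\varepsilon$ and $\chi_j\le\psi(s_j^\varepsilon)$. Since $\chi_j\to\psi(\tau)$, summation by parts yields

$$\sigma(E)-\varepsilon\le\sigma(\rho(\tau))=f(\tau)-\sum_{j\ge1}(\gamma_j-\gamma_{j+1})(\psi(\tau)-\chi_j)\le f(\tau)-\Delta_\varepsilon .$$

By dominated convergence, $\Delta_\varepsilon\to\Delta(\tau)$. As $\gamma_*\le1$, we can take $\delta(\varepsilon)=\varepsilon+\Delta(\tau)-\Delta_\varepsilon$.

*Case (II).* Coordinates $1,\dots,N-1$ of $\rho(\tau)$ are non-negative. Therefore

$$S_{j+1}\le S_1+\chi_j\le S_1+\psi(S_j),\qquad1\le j<N .$$

It follows that $\tau=S_N\le p_N(S_1)$, so $S_1\ge\bar u$. Moreover,

$$\sigma_1(\rho(\tau))=\eta+r(\tau)+\theta(\psi(\tau)-\chi_{N-1})-S_1,$$

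$$\sigma(\rho(\tau))=\eta+r(\tau)+\theta(\psi(\tau)-\chi_{N-1})+\chi_{N-1}-\tau .$$

Adding these with weights $1-\theta$ and $\theta$ eliminates $\chi_{N-1}$ and gives

$$\theta\sigma(E)-\varepsilon\le\eta+r(\tau)+\theta\psi(\tau)-\theta\tau-(1-\theta)\bar u=f(\tau)-\Delta(\tau).$$

The last equality uses $\psi(p_{N-1}(\bar u))=\tau-\bar u$. Here $\gamma_*=\theta$, and we take $\delta(\varepsilon)=\varepsilon$. ∎

One trivial case is set aside. If $f$ is affine on $[0,\tau]$, then $\Delta(\tau)=0$ and $T$ is constant on $\overline{B(0,\tau)}$. Condition (C) gives $\eta\le\tau$, so $x_1$ solves the equation. We then put $t_0=0$ and $t_n=\eta$ for $n\ge1$. In the construction that follows, $f$ is not affine on $[0,\tau]$.

**Lemma 5.** *Assume (C), and let $c$ be a path of length $b<\tau$ with $\rho(b)\ge0$. Then, for some $\varepsilon>0$,*

$$\sum_{m\ge0}\sigma\big(L(b)^m(\rho(b)+\varepsilon e_0)\big)\le\tau-b.\tag{9}$$

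*If $f(\tau)<\Delta(\tau)$, then $\varepsilon$ can be chosen independently of $b$ and $c$.*

**Proof.** Let $\kappa=\int_b^\tau(f'(u)-f'(b))\,du$. Since $f'$ is convex, non-decreasing and not constant on $[0,\tau]$, we have $\kappa>0$. By (C), there is $\varepsilon>0$ such that

$$f(\tau)-\Delta(\tau)+\delta(\varepsilon)<\gamma_*^2\kappa .$$

If $f(\tau)<\Delta(\tau)$, we choose $\varepsilon$ so that the left side is negative. This choice does not involve the path.

Put $w=\rho(b)+\varepsilon e_0$, and suppose that (9) fails. Then there are $n\ge1$ and $\lambda\in(0,1)$ such that $d=\lambda\sum_{m<n}L(b)^mw$ satisfies $\sigma(d)=\tau-b$. We have

$$d-L(b)d=\lambda\big(w-L(b)^nw\big)\le w .$$

Prolong the path by $d$. By (7), $\rho(\tau)\ge E-\varepsilon e_0$, and by (6), $\sigma(E)\ge\gamma_*\kappa$. This contradicts Lemma 4. ∎

We can now construct the majorizing sequence. Start with the path of length $t_0=0$, for which $\rho(0)=\eta e_0$. Given the path up to $t_n<\tau$, with $\rho(t_n)\ge0$, prolong it by

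$$d_n=\sum_{m\ge0}L(t_n)^m\rho(t_n),\qquad t_{n+1}=t_n+\sigma(d_n).\tag{10}$$

By (9), the series converges and $t_{n+1}\le\tau-\varepsilon<\tau$. By (7),

$$\rho(t_{n+1})=\int_{t_n}^{t_{n+1}}(L(u)-L(t_n))\dot c(u)\,du\ge0,\tag{11}$$

so the construction continues. The sequence $\{t_n\}$ depends only on the scalar data. It is non-decreasing and has a limit $t^*\le\tau$.

**Theorem 6.** *Suppose that $\overline{B(x_0,\tau)}\subseteq\Omega$ and that (H₁), (H₂), one of (I) and (II), and (C) hold. Then Newton's sequence (1) is well defined, remains in $\overline{B(x_0,t^*)}$ and converges to a solution $x^*$ of $F(x)=0$. Moreover,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x^*-x_n\|\le t^*-t_n,\qquad n\ge0 .$$

**Proof.** We prove three statements by induction on $n$:

- $z_0,\dots,z_n$ are defined;
- the polygon $z:[0,t_n]\to X$ with vertices $z(t_j)=z_j$ satisfies $\dot z\prec\dot c$;
- $T(z_n)-z_n\prec\rho(t_n)$.

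For $n=0$ they follow from $\|T(0)\|\le\eta$. Assume them for $n$. Then $\|z_n\|\le t_n$, and (H₂) gives $\|R'(z_n)\|\le r'(t_n)$. Together with Lemma 3, this shows that $v\prec a$ implies $T'(z_n)v\prec L(t_n)a$. Hence, by (9),

$$\sum_{m\ge0}\|T'(z_n)^m\|\le\sum_{m\ge0}\sigma\big(L(t_n)^me_0\big)\le\frac{\tau}{\varepsilon}.\tag{12}$$

Thus $I-T'(z_n)=\Gamma_0F'(x_n)$ is invertible, and

$$z_{n+1}-z_n=\sum_{m\ge0}T'(z_n)^m(T(z_n)-z_n)\prec d_n .$$

If $d_n=0$, both sequences are stationary from this point. Otherwise the polygon extends to $[0,t_{n+1}]$ with $\dot z\prec\dot c$, and (3) gives

$$T(z_{n+1})-z_{n+1}=\int_{t_n}^{t_{n+1}}\big(T'(z(u))-T'(z_n)\big)\dot z\,du .$$

On this segment $\dot z$ and $\dot c$ are constant. Lemma 3 with $i=2$ gives

$$\big(P'(z(u))-P'(z_n)\big)\dot z=\int_{t_n}^uP''(z(t))(\dot z,\dot z)\,dt\prec\Lambda\big((g_1(u)-g_1(t_n))\dot c\big).$$

Since $\|\dot z\|\le1$, condition (H₂) and the convexity of $r'$ give

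$$\big(R'(z(u))-R'(z_n)\big)\dot z\prec\big(r'(u)-r'(t_n)\big)e_0 .$$

Adding, integrating and using (11), we obtain $T(z_{n+1})-z_{n+1}\prec\rho(t_{n+1})$. This completes the induction.

Therefore $\{t_n\}$ majorizes $\{x_n\}$, which gives the convergence and the estimates. Passing to the limit in $F(x_n)+F'(x_n)(x_{n+1}-x_n)=0$ gives $F(x^*)=0$. ∎

**Corollary 7.** *Theorem 1 follows from Theorem 6. Under the hypotheses of Theorem 1, and for any constants in (I) or (II) that satisfy (C) with the data below, $t^*-t_n\le\hat t^*-\hat t_n$.*

**Proof.** Take $\tau=\hat t^*$, $R=0$, $r=0$, $\eta=\beta\hat f(0)$ and $M_i=\beta\hat f^{(i)}(0)$. Let $\omega(t)=\beta\min_{[t,\tau]}\hat f^{(k)}$ on $[0,\tau]$, extended as a constant. Then (H₁) holds and

$$f(\tau)\le\beta\hat f(\tau)=0\le\Delta(\tau).$$

So Theorem 6 applies, at least with $\gamma_j\equiv1$.

On $[0,\tau]$ we have $f''\le\beta\hat f''$, and $\hat f''$ is non-decreasing. Suppose that $t_n\le\hat t_n$ and $\sigma(\rho(t_n))\le\beta\hat f(\hat t_n)$, as is the case for $n=0$. By (6), $\|L(t_n)\|\le1+\beta\hat f'(\hat t_n)<1$. Hence (10) gives

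$$t_{n+1}-t_n\le-\hat f(\hat t_n)/\hat f'(\hat t_n)=\hat t_{n+1}-\hat t_n .$$

By (6), (11) and Taylor's formula, $\sigma(\rho(t_{n+1}))\le\beta\hat f(\hat t_{n+1})$. The inequality between the increments therefore holds for all $n$, and summing it finishes the proof. ∎

Taking $P$ constant gives the convergence criterion of [5]. If the joint spectral radius [11] of $\mathcal Q$ is less than $1$, then (II) holds with some $\theta<1$. If also $\omega(0)>0$, then $\Delta(\tau)>0$, so the improvement is strict.

### 3.2. Optimality of the criterion

**Theorem 8.** *Fix $\eta$, the numbers $M_i$, the function $r$ and the constants in (I) or (II). Suppose that $\omega\equiv M_k$ is constant. There are operators $\mathcal F$ and $\widetilde{\mathcal F}$ that satisfy (H₁), (H₂) and the chosen product condition with these data, for $x_0=0$ and every radius, and have the following properties.*

(a) *If (C) holds, Newton's sequence for $\mathcal F$ satisfies $\|x^*-x_n\|=t^*-t_n$ for all $n$.*

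(b) *If $f(\tau)>\Delta(\tau)$ for all $\tau\in(0,\tau_0]$, then $\widetilde{\mathcal F}$ has no zero in $\overline{B(0,\tau_0)}$.*

**Proof.** Let $\varphi(s)=\sum_{i=2}^kM_is^i/i!$. On the algebra $Z$ define

$$P(a)=\eta e_0+\Lambda\varphi(a),\qquad R(a)=r(|\sigma(a)|)e_0,\qquad\mathcal F(a)=a-P(a)-R(a).$$

Condition (H₁) holds because $\|\Lambda\|\le1$. Condition (H₂) holds because $\|\sigma\|=1$ and the odd extension of $r'$ has derivative $r''(|u|)$ almost everywhere, with $r''$ non-decreasing.

The operators in $\mathcal Q$ have the form $v\mapsto\Lambda(wv)$ with $\|w\|\le1$. A product of them is multilinear in $v$ and the vectors $w$, so it suffices to estimate it on basis vectors. Each factor sends $e_j$ to $\gamma_{m+1}e_{m+1}$ for some $m\ge j$. Under (I), the $l$-th factor applied thus contributes at most $\gamma_l$. Under (II), the index increases until the factor $\gamma_N=\theta$ occurs, and this must happen within $N$ steps. So the product condition holds.

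(a) Along any path, $g_i(t)=\varphi^{(i)}(c(t))$. Hence $\rho=-\mathcal F(c)$ and $I-L=\mathcal F'(c)$. Newton's sequence is well defined by Theorem 6, and (10) shows that $x_n=c(t_n)$. Its increments are non-negative, so $\|x_m-x_n\|=t_m-t_n$ for $m\ge n$. In the affine case, $x_n=\eta e_0$ for $n\ge1$ and the same equality holds.

(b) Suppose first that $a\ge0$ is a zero of $\mathcal F$, and let $\tau=\|a\|\ge\eta$. The segment from $0$ to $a$ is a path with $\rho(\tau)=0$ and $\chi_j=\psi(S_j)$. In the proof of Lemma 4, with $E=0$ and $\varepsilon=0$, we then have $S_j=s_j$ in case (I) and $S_1=\bar u$ in case (II). The estimates there become equalities, so $f(\tau)=\Delta(\tau)$.

To exclude zeros with negative coordinates, we add a second index, the *level*. Let $\widetilde Z$ be the space $\ell^1$ with basis $e_{j,m}$, where $0\le j<N$ and $m\ge0$. Put

$$e_{i,l}\,e_{j,m}=e_{\max(i,j),\max(l,m)},\qquad\widetilde\Lambda e_{j,m}=\gamma_{j+1}e_{j+1,m+1},$$

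with the same convention for $j+1=N$. Define $\widetilde{\mathcal F}$ like $\mathcal F$, with $e_{0,0}$ in place of $e_0$ and $\sigma$ the sum of all coordinates. The verification of the hypotheses is unchanged.

At a zero $a$ of $\widetilde{\mathcal F}$, the part of level $0$ is $(\eta+r(|\sigma(a)|))e_{0,0}$. The coordinates of level $m+1$ are sums, with non-negative coefficients, of products of coordinates of level at most $m$. By induction, $a\ge0$. Summing over the levels gives a non-negative zero of $\mathcal F$ with the same norm. Thus $f(\|a\|)=\Delta(\|a\|)$, which proves (b). ∎

For constant $\omega$, the only case left undecided is that in which $\gamma_j\to0$ and $f\le\Delta$ holds only with equality.

### 3.3. Quadratic convergence of Newton's method

**Theorem 9.** *Under the hypotheses of Theorem 6, if $f(\tau)<\Delta(\tau)$, then there is a constant $C$ such that $\|x^*-x_{n+1}\|\le C\|x^*-x_n\|^2$ for all $n$.*

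**Proof.** The affine case is trivial. Otherwise, put $z^*=x^*-x_0$. By (3),

$$z^*-z_{n+1}=(I-T'(z_n))^{-1}\big(T(z^*)-T(z_n)-T'(z_n)(z^*-z_n)\big).$$

By (12), the inverse has norm at most $\tau/\varepsilon$, and by Lemma 5, $\varepsilon$ does not depend on $n$. Condition (H₁) and Taylor's formula show that $P''$ is bounded on $\overline{B(0,\tau)}$. Condition (H₂) applies along the segment from $z_n$ to $z^*$, since $\|z_n\|+\|z^*-z_n\|\le\tau$, and $r'$ is Lipschitz on $[0,\tau]$. So the last factor has norm at most a constant times $\|z^*-z_n\|^2$. ∎

## 4. A particular semilocal convergence result

For a bounded second derivative, (C) becomes a condition on $h$.

**Theorem 10.** *Let $F\in\mathcal C^2(\Omega)$, $\|\Gamma_0F(x_0)\|\le\eta$ and $\|\Gamma_0F''(x)\|\le\ell$ in $\Omega$, and put $h=\ell\eta>0$. Let $Q_1,Q_2,\dots$ range over the operators $\ell^{-1}\Gamma_0F''(x)(w,\cdot)$ with $x\in\Omega$ and $\|w\|\le1$. Let $\theta,\gamma\in(0,1]$. Newton's method converges to a zero of $F$ in each of the following cases.*

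(a) *$\|Q_1Q_2\|\le\theta$, $h\le H(\theta)$, and $\Omega$ contains $\overline{B(x_0,(u+u^2/2)/\ell)}$, where $u$ is the maximum point in (2).*

(b) *$\|Q_1\cdots Q_j\|\le\gamma^{j-1}$ for all $j$, $h\le1/(\gamma+\sqrt\gamma)$, and $\Omega$ contains $\overline{B(x_0,1/(\gamma\ell))}$.*

*In each case, for every larger $h$ there is an operator, defined on a whole Banach space, that satisfies the other conditions and has no zero.*

**Proof.** After scaling the norm we have $\ell=1$ and $\eta=h$. Take $k=2$ and $R=0$. Then $f(t)=h-t+t^2/2$, and $\psi(s)=s^2/2$ on $[0,\tau]$.

In (a), we have $\tau=\bar u+\bar u^2/2$, and (5) gives

$$f(\tau)-\Delta(\tau)=h-\bar u+\theta\Big(\frac{\bar u^3}2+\frac{\bar u^4}8\Big).$$

The minimum of this expression is $h-H(\theta)$.

In (b), we have $f(\tau)>0=\Delta(\tau)$ for $\tau<h$. For $\tau\ge h$, formula (4) gives

$$f(\tau)-\Delta(\tau)=h+\frac{1-\gamma}{2}h^2-\tau+\frac\gamma2\tau^2 .$$

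This quadratic is smallest at $\tau=1/\gamma$. Its value there is non-positive exactly when $h\le1/(\gamma+\sqrt\gamma)$, and in that case $1/\gamma\ge h$.

Theorems 6 and 8 now give all the assertions. ∎

**Remark 11.** Part (a) cannot be obtained by applying the Newton–Kantorovich theorem in a better norm. In this case the operator $\mathcal F$ of Theorem 8 acts on $\mathbb R^2$:

$$\mathcal F(a_0,a_1)=\Big(a_0-\eta-\theta a_0a_1-\frac\theta2a_1^2,\ \ a_1-\frac12a_0^2\Big).$$

The constant map $A=-\mathcal F''$ satisfies $A(e_0,e_0)=e_1$ and $A(e_1,e_1)=\theta e_0$. For any norm $|\cdot|$ on $\mathbb R^2$, it follows that $\theta|e_0|\le|A|^3|e_0|^4$. Hence

$$|A|\,|\mathcal F(0)|\ge\theta^{1/3}\eta .$$

Since $\mathcal F$ is quadratic, $|A|$ is both the Lipschitz and the center-Lipschitz constant of $\mathcal F'$ on every ball around $0$. On the other hand, for $\theta<1$,

$$\theta^{1/3}H(\theta)=\max_{v>0}\Big(v-\frac{\theta^{1/3}v^3}2-\frac{v^4}8\Big)>H(1)=\frac12 .$$

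So for $\frac12\theta^{-1/3}<\eta\le H(\theta)$, Theorem 10 applies in the $\ell^1$-norm, while Kantorovich's condition fails in every norm.

## 5. Application: a conservative problem

Consider the problem

$$x''+\mu+x+2x^2+x^3=0,\qquad x(0)=x(1)=0,$$

which is studied in [3] for $\mu=3$. Central differences with eight interior nodes, as used there, give

$$F(x)=Dx+\tfrac1{81}(\mu\mathbf 1+x+2x^2+x^3)=0,\qquad x\in\mathbb R^8 .$$

Here $D=\operatorname{tridiag}(1,-2,1)$, $\mathbf 1=(1,\dots,1)^T$, and powers are taken componentwise. We use the max-norm and $x_0=0$.

The matrix $K=-\Gamma_0=-(D+I/81)^{-1}$ is non-negative, and $\|K\|=11.1694\ldots$. Put $\nu=\|K\|/81$. Condition (H₁) holds with $k=3$, $R=0$, $\eta=\nu|\mu|$, $M_2=4\nu$ and $\omega\equiv6\nu$. Thus

$$f(t)=\nu\big(|\mu|+2t^2+t^3\big)-t,$$

and Theorem 1 applies for $|\mu|\le4.255\ldots$. No smaller bound for the second derivative is available in this norm, because $\|\Gamma_0F''(t\mathbf 1)\|=f''(t)$ for $t\ge0$.

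The operators in $\mathcal Q$ are $K\operatorname{diag}(w)/\|K\|$ with $\|w\|\le1$. A product of $j$ of them has norm at most $\|K^j\mathbf 1\|/\|K\|^j$. The vectors $K\mathbf 1$ and $K^2\mathbf 1$ are symmetric, and Table 1 gives their first four components.

**Table 1.** Components of $K\mathbf 1$ and $K^2\mathbf 1$ (rounded).

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $(K\mathbf 1)_i$ | 4.412 | 7.770 | 10.032 | 11.169 |
| $(K^2\mathbf 1)_i$ | 37.15 | 69.43 | 93.08 | 105.56 |

It follows that $K^2\mathbf 1\le0.85\,\|K\|\,K\mathbf 1$. Since $K\ge0$, this inequality can be iterated, and (I) holds with $\gamma_j=0.85$ for $j\ge2$. For $\tau\ge\eta$, condition (C) reads

$$|\mu|+0.15\,(2\eta^2+\eta^3)\le\frac\tau\nu-0.85\,(2\tau^2+\tau^3).$$

At $\tau=1.15$ the right side is $4.798\ldots$, and at $|\mu|=4.63$ the left side is $4.791\ldots$. By Theorems 6 and 9, Newton's method converges quadratically from $0$ for all $|\mu|\le4.63$.

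**Remark 12.** The kernel above is positive, so componentwise majorants in the sense of [7,12] are also available and may give a larger range. Conditions (I) and (II) can also detect cancellation that such majorants miss. Let $W$ be a Hadamard matrix of order $n$, and consider

$$F(x)=x-y-\frac1{2n}Wx^2,\qquad x_0=0,\qquad|y_i|=\eta\ \text{ for all }i .$$

In the max-norm we have $\ell=1$. Both Kantorovich's condition and the majorant obtained by taking moduli of the coefficients require $\eta\le\frac12$.

Let $|v|_2=(n^{-1}\sum_iv_i^2)^{1/2}\le\|v\|$. Every $Q=n^{-1}W\operatorname{diag}(w)$ with $\|w\|\le1$ satisfies $\|Qv\|\le|v|_2$ and $|Qv|_2\le n^{-1/2}|v|_2$. Hence Theorem 10(b) applies with $\gamma=n^{-1/2}$, and Newton's method converges whenever

$$\eta\le\frac{n^{1/4}}{1+n^{-1/4}} .$$
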